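# The extension method does not converge to the linear or abelian entropy cone

Claude

*Autonomous unpublished manuscript*

*Abstract*— The extension method bounds the entropy functions of linear and abelian group codes by repeatedly adjoining copies, common informations and source coding messages to a polymatroid. We show that these bounds do not converge to the true regions, even when the number of rounds is unlimited. For infinitely many $n$ there is a network with $n$ sources in which every such bound allows sum rate $n$, while linear codes over any field, and all abelian group codes, achieve only $O(n^{7/8})$. The proof constructs a division ring of characteristic zero whose subspaces violate a rank inequality that holds over every field.

## I. INTRODUCTION

The capacity region of a network under linear or abelian group codes is governed by the entropy functions that such codes induce. No usable description of these functions is known, so capacity regions are bounded by linear programs over polymatroids.

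Chan [1] proposed a systematic way to tighten these bounds. One requires the polymatroid to extend to a larger one containing a conditionally independent copy, a common information, or a message supplied by a coding theorem. One then projects back. The copy step goes back to Zhang and Yeung [3], and the common information step yields all linear rank inequalities in five variables [4]. Repeating the steps gives a decreasing sequence of outer bounds. The basic question is whether this sequence converges to the true region.

Several partial answers are known. Common information alone misses some linear rank inequalities [5], and also some inequalities for abelian groups [6]. These results concern a single kind of extension. The validity of linear rank inequalities is undecidable [7], so no effective method proves all of them exactly. This still allows the bounds to approach the true region with arbitrary precision.

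We show that they do not, and that the loss is polynomial (Theorem 3). All the extensions can be performed on subspaces over a division ring, so the method cannot exclude the rank function of such subspaces. We construct one that lies far from every abelian group characterizable function. Matroids that are representable over a division ring but are not multilinear were found in [8]. Here we must also exclude limits, sums over different fields, and abelian groups.

The separating inequality comes from the product argument of Haemers [9], which is also used in [10], [11]. Recent work on non-sofic and non-linear-sofic groups [12], [13] is related in spirit. In particular, [12] uses ranks of Kronecker products as an obstruction. We do not rely on those results. Our construction combines classical embedding theorems for division rings with matrix scaling arguments of the kind developed in [14], [15], [16].

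Section II defines the limit of the extension method. Section III proves the separating inequality, and Section IV constructs the division ring. Section V combines the two.

## II. RANK FUNCTIONS AND EXTENSIONS

A *polymatroid* on a finite set $E$ is a monotone submodular function $\mathbf g$ on the subsets of $E$ with $\mathbf g(\emptyset)=0$. Commas denote unions, and

$$\mathbf g(\alpha|\beta)=\mathbf g(\alpha,\beta)-\mathbf g(\beta),\qquad \mathbf g(\alpha;\beta)=\mathbf g(\alpha)-\mathbf g(\alpha|\beta).$$

Subgroups $G_i$ of a finite group $G$ induce the entropy function $\log|G|/|\bigcap_{i\in\alpha}G_i|$ [2]. If $G$ is abelian, passing to annihilators in the character group puts this function in the form

$$\mathbf g(\alpha)=\log\Big|\sum_{i\in\alpha}X_i\Big|\tag{1}$$

for subgroups $X_i$ of a finite abelian group. Let $\overline\Upsilon^{ab}$ be the closed convex cone generated by these functions. Let $\overline\Upsilon^{li}\subseteq\overline\Upsilon^{ab}$ be the closed convex cone generated by those in which the $X_i$ are subspaces over a finite field. The ground set is suppressed in this notation.

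For a division ring $D$, a *$D$-rank function* is a function $\mathbf g(\alpha)=\dim X_\alpha$, where $X_\alpha=\sum_{i\in\alpha}X_i$ and the $X_i$ are subspaces of a finite-dimensional left $D$-vector space.

**Definition 1** (Extensions [1]). *Let $\mathbf g$ be a polymatroid on $E$ and let $\alpha,\beta,\gamma\subseteq E$. We consider four kinds of polymatroids $\mathbf h$ extending $\mathbf g$.*

1) *Adhesive. A copy $E'$ of $E$ is added. The restriction of $\mathbf h$ to $E'$ is a copy of $\mathbf g$, we have $\mathbf h(i,i')=\mathbf h(i)$ for $i\in\alpha$, and $\mathbf h(E;E')=\mathbf g(\alpha)$.*
2) *Join. An element $w$ is added with $\mathbf h(w|\alpha)=\mathbf h(w|\beta)=0$ and $\mathbf h(w)=\mathbf g(\alpha;\beta)$.*
3) *Slepian–Wolf. An element $w$ is added with $\mathbf h(w|\alpha)=\mathbf h(\alpha|w,\beta)=0$ and $\mathbf h(w)=\mathbf g(\alpha|\beta)$.*
4) *Side information. This applies when $\mathbf g(\alpha|\beta,\gamma)=\mathbf g(\alpha|\gamma)$. Elements $w,w'$ are added with $\mathbf h(w|\alpha)=\mathbf h(w'|\gamma)=\mathbf h(\alpha|w,w')=0$, $\mathbf h(w)=\mathbf g(\alpha|\beta)$ and $\mathbf h(w')=\mathbf g(\gamma;\beta)$.*

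The fourth extension is stated in the form given by the proof of [1, Theorem 7].

**Definition 2.** *Let $\mathcal W_0$ be the class of all polymatroids. Let $\mathcal W_{t+1}$ consist of those $\mathbf g\in\mathcal W_t$ that have an extension in $\mathcal W_t$ of each kind, for every applicable choice of $\alpha,\beta,\gamma$. Put $\mathcal W_\infty=\bigcap_t\mathcal W_t$.*

Every bound obtained from the Shannon inequalities and finitely many extensions contains $\mathcal W_\infty$. We allow all four kinds even when bounding abelian codes. This only strengthens a negative result.

**Proposition 1.** *For every division ring $D$, all $D$-rank functions belong to $\mathcal W_\infty$.*

**Proof:** By induction on $t$, it is enough to perform each extension within the class of $D$-rank functions.

For the adhesive extension, use the two copies of $X_E$ inside $(X_E\oplus X_E)/\{(x,-x):x\in X_\alpha\}$. For the join extension, take $X_w=X_\alpha\cap X_\beta$. For the Slepian–Wolf extension, let $X_w$ be a complement of $X_\alpha\cap X_\beta$ in $X_\alpha$.

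In the fourth case, the hypothesis gives $(X_\alpha+X_\gamma)\cap(X_\beta+X_\gamma)=X_\gamma$, so $X_\alpha\cap X_\beta\subseteq X_\gamma$. Take the same complement for $X_w$, and put $X_{w'}=X_\gamma\cap X_\beta$. ∎

**Remark:** The proof is unchanged if $\mathcal W_0$ is cut down by any inequalities valid over all division rings, such as Ingleton's. Further extensions may also be added, provided that they can be performed over division rings. One example is the tensor product with $U_{2,3}$ studied in [5].

## III. AN INEQUALITY FOR LINEAR AND ABELIAN GROUP CHARACTERIZATIONS

Fix a loopless directed graph on a set $V$ of $n$ vertices. Let $N(u)$ be the set of out-neighbours of $u$, and put $\bar N(u)=V\setminus(N(u)\cup\{u\})$. For a polymatroid $\mathbf g$ on $V\cup\{y,z\}$, define

$$\tau_y=\sum_{u\in V}\mathbf g(u)-\mathbf g(V|y),\qquad \tau_z=\sum_{u\in V}\mathbf g(u)-\mathbf g(V|z),$$

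$$e_u=\mathbf g(u|y,N(u))+\mathbf g(u|z,\bar N(u)).$$

**Theorem 1.** *For every $\lambda>0$, the inequality*

$$\tau_y+\lambda\tau_z\ \ge\ 2\sqrt{\lambda/n}\,\sum_{u\in V}\big(c\,\mathbf g(u)-e_u\big)\tag{2}$$

*holds with $c=1$ for rank functions over any field, and hence on $\overline\Upsilon^{li}$. It holds with $c=1/3$ on $\overline\Upsilon^{ab}$.*

### A. Linear characterizations

**Proof for $c=1$:** Let $K_y$ be the kernel of the summation map

$$\bigoplus_{u\in V}X_u\longrightarrow (X_V+X_y)/X_y,$$

and define $K_z$ similarly. Their dimensions are $\tau_y$ and $\tau_z$. Put

$$X_u^\circ=X_u\cap(X_y+X_{N(u)})\cap(X_z+X_{\bar N(u)}).$$

This subspace has codimension at most $e_u$ in $X_u$.

Consider the map

$$K_y\otimes K_z\longrightarrow\bigoplus_{u\in V}X_u\otimes X_u,\qquad (x_u)_u\otimes(x'_u)_u\longmapsto(x_u\otimes x'_u)_u.\tag{3}$$

Each element of $X_u^\circ$ is the $u$-component of an element of $K_y$ supported on $\{u\}\cup N(u)$. It is also the $u$-component of an element of $K_z$ supported on $\{u\}\cup\bar N(u)$. These supports meet only in $u$. Hence the image of (3) contains $\bigoplus_u B_u$, where $B_u$ is the image of $X_u^\circ\otimes X_u^\circ$ in $X_u\otimes X_u$. Therefore

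$$\tau_y\tau_z\ge\sum_u(\dim X_u^\circ)^2\ge\frac1n\Big(\sum_u\dim X_u^\circ\Big)^2 .$$

Now use $\tau_y+\lambda\tau_z\ge2\sqrt{\lambda\tau_y\tau_z}$. Since (2) is linear in $\mathbf g$, it passes to the closed convex cone. ∎

### B. Abelian characterizations

**Proof for $c=1/3$:** Write $\mathbf g$ as in (1). By primary decomposition, we may assume that all groups are $p$-groups and take logarithms to base $p$. Define $K_y,K_z,X_u^\circ,B_u$ as above, with tensor products over $\mathbb Z$. Then

$$\log|K_y|=\tau_y,\qquad\log|K_z|=\tau_z,\qquad\log|X_u/X_u^\circ|\le e_u,$$

and the image of (3) again contains $\bigoplus_uB_u$.

For a finite abelian $p$-group $B$ and $j\ge0$, let $r_j(B)$ count the cyclic factors of order greater than $p^j$. This number does not increase on passing to subgroups or quotients. It is additive on direct sums and multiplicative on tensor products. Also, $r_j(B)$ is nonincreasing in $j$, and $\sum_jr_j(B)=\log|B|$.

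Fix $j$ and $u$, and put $m=r_{3j}(X_u)$ and $e=r_j(X_u/X_u^\circ)$. The group $X_u$ maps onto $F=(\mathbb Z/p^{3j+1})^m$. In a suitable basis $f_1,\dots,f_m$ of $F$, the image $F^\circ$ of $X_u^\circ$ is generated by elements $p^{a_i}f_i$. Since $F/F^\circ$ is a quotient of $X_u/X_u^\circ$, at most $e$ indices have $a_i>j$.

If $a_i,a_{i'}\le j$, then $p^{a_i+a_{i'}}f_i\otimes f_{i'}$ has order at least $p^{j+1}$. These elements lie in the image of $B_u$ and in different summands of $F\otimes F$. Thus $r_j(B_u)\ge\max(m-e,0)^2$.

From (3) we get $r_j(K_y)\,r_j(K_z)\ge\sum_ur_j(B_u)$. As before, this gives

$$r_j(K_y)+\lambda r_j(K_z)\ge2\sqrt{\lambda/n}\sum_u\big(r_{3j}(X_u)-r_j(X_u/X_u^\circ)\big).$$

Sum over $j\ge0$, and use $\sum_jr_{3j}(X_u)\ge\frac13\log|X_u|$. ∎

## IV. MATRICES OF LOW RANK OVER A DIVISION RING

We now construct matrices with prescribed zero and nonzero entries. The set of prescribed positions must satisfy a condition that involves only real matrices.

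### A. Thin patterns

Let $y=(y_{ij})_{i,j\in V}$ be a real block matrix, where $y_{ij}$ has size $a_i\times b_j$. It is *supported on* $\Pi\subseteq V\times V$ if $y_{ij}=0$ for $(i,j)\notin\Pi$. It is *normalized* if

$$R_i\triangleq\sum_jy_{ij}y_{ij}^T\preceq I,\qquad C_j\triangleq\sum_iy_{ij}^Ty_{ij}\preceq I\qquad\text{for all }i,j.$$

We write $\|\cdot\|_2$ for the Frobenius norm and $\|\cdot\|$ for the operator norm.

**Definition 3.** *Let $\mu>0$. The pattern $\Pi$ is $\mu$-thin if $\|y\|_2^2\le\mu\operatorname{rank}y$ for every normalized $y$ supported on $\Pi$, whatever the block sizes.*

The first criterion below is the fourth moment argument for design matrices [14], [15]. The second is in the spirit of the Lovász bound [17].

**Proposition 2.**

1) *If $\Pi$ contains no set $\{i,i'\}\times\{j,j'\}$ with $i\ne i'$ and $j\ne j'$, then $\Pi$ is $2$-thin.*
2) *If a nonzero real $V\times V$ matrix $\Theta$ equals $1$ on $\Pi$, then $\Pi$ is $\|\Theta\|$-thin.*

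**Proof:** Let $y$ be normalized and supported on $\Pi$. Put $m=\|y\|_2^2$ and $\rho=\operatorname{rank}y$.

1) We have

$$\operatorname{Tr}\big((yy^T)^2\big)=\sum_{i,i',j,j'}\operatorname{Tr}(y_{ij}y_{i'j}^Ty_{i'j'}y_{ij'}^T).$$

A term vanishes unless $i=i'$ or $j=j'$. Terms with both equalities are nonnegative. Hence the sum is at most $\sum_i\operatorname{Tr}R_i^2+\sum_j\operatorname{Tr}C_j^2\le2m$. Cauchy–Schwarz on the nonzero eigenvalues of $yy^T$ gives $m^2\le2m\rho$.

2) Take a singular value decomposition $y=U\Sigma W^T$ with $U^TU=W^TW=I_\rho$. Let $U_i$ and $W_j$ be the row blocks of $U$ and $W$, and put

$$F_i=\Sigma^{1/2}U_i^TU_i\Sigma^{1/2},\qquad G_j=\Sigma^{1/2}W_j^TW_j\Sigma^{1/2}.$$

Then $\|y_{ij}\|_2^2=\operatorname{Tr}(F_iG_j)$ and $R_i=U_i\Sigma^2U_i^T$. Applying $\operatorname{Tr}(Z^2)\le\operatorname{Tr}(ZZ^T)$ to $Z=U_i^TU_i\Sigma$ gives

$$\|F_i\|_2^2\le\operatorname{Tr}(U_i^TR_iU_i)\le\operatorname{Tr}(U_i^TU_i).$$

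So $\sum_i\|F_i\|_2^2\le\rho$, and likewise $\sum_j\|G_j\|_2^2\le\rho$. Therefore

$$m=\sum_{i,j}\Theta_{ij}\operatorname{Tr}(F_iG_j)\le\|\Theta\|\rho.\qquad∎$$

Thinness has the following consequence for matrices that need not be normalized. The proof is in the appendix.

**Lemma 1.** *Let $\Pi$ be $\mu$-thin, and let $x$ be a real block matrix of rank $\rho$ supported on $\Pi$. There are subspaces $E_i\subseteq\mathbb R^{a_i}$ and $E'_j\subseteq\mathbb R^{b_j}$ such that $v^Tx_{ij}v'=0$ for all $i,j$ and all $v\in E_i$, $v'\in E_j'$, and*

$$\sum_i\operatorname{codim}E_i\le\mu\rho,\qquad\sum_j\operatorname{codim}E'_j\le\mu\rho .$$

### B. Linear relations among free generators

We use two classical facts.

1) A free group has a total order invariant under left and right multiplication. The formal real series on it with well-ordered support form a division ring, the Malcev–Neumann ring [18, §§6, 14].
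2) If $M$ is any bimodule over a division ring $L$, then the tensor ring $L\oplus M\oplus(M\otimes_LM)\oplus\cdots$ embeds in a division ring. Indeed, it has a weak algorithm, so it is a free ideal ring and has a universal field of fractions [19, §§2.4–2.6, 7.5].

Let $L$ be the Malcev–Neumann ring of a free group of countably infinite rank. For nonzero $s\in L$, let $\nu(s)$ be the least element of its support. On a $d$-dimensional real subspace of $L$, the map $\nu$ takes exactly $d$ values.

Choose distinct free generators $t_{il}$ for $i\in V$ and $1\le l\le k$. Define real-linear maps $\varphi,\psi:L^V\to L^k$ by

$$\varphi(s)_l=\sum_is_it_{il},\qquad\psi(s)_l=\sum_it_{il}s_i .$$

Let $\pi_i:L^V\to L$ be the coordinate projections.

**Lemma 2.** *If $S$ is a nonzero finite-dimensional real subspace of $\ker\varphi$ or of $\ker\psi$, then*

$$\sum_i\dim_{\mathbb R}\pi_i(S)>k\dim_{\mathbb R}S.$$

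**Proof:** The two cases are mirror images, so let $S\subseteq\ker\varphi$. Let $\Lambda_i$ be the set of values of $\nu$ on $\pi_i(S)\setminus\{0\}$. Form a bipartite graph with left vertices $(i,g)$ for $g\in\Lambda_i$. Join $(i,g)$ to the right vertex $(l,gt_{il})$ for each $l$, and keep only the right vertices that occur.

This graph is a forest. A cycle would give an identity

$$t_{i_1l_1}t_{i_2l_1}^{-1}t_{i_2l_2}t_{i_3l_2}^{-1}\cdots=1$$

with consecutive $i$'s distinct and consecutive $l$'s distinct. The left side would be a nonempty reduced word, which is impossible. Counting edges in the forest gives

$$\sum_{(l,v)}\big(\deg(l,v)-1\big)<\sum_i|\Lambda_i|=\sum_i\dim\pi_i(S).\tag{4}$$

Fix $l$, and filter $S$ by the value $\min_{i:s_i\ne0}\nu(s_i)t_{il}$. The graded piece at a value $v$ embeds in $\mathbb R^V$ by taking the coefficient of $v$ in each $s_it_{il}$. A nonzero $i$-th coefficient requires $vt_{il}^{-1}\in\Lambda_i$. The coefficients also sum to zero, because $\varphi(s)_l=0$. So the graded piece has dimension at most $\deg(l,v)-1$.

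Hence $\dim S\le\sum_v(\deg(l,v)-1)$ for each $l$. Sum over $l$ and apply (4). ∎

**Proposition 3.** *Let $\Pi$ be $\mu$-thin and let $k\ge2\mu$. Suppose that $\xi\in L^V\otimes_{\mathbb R}L^V$ has components $\xi_{ij}\in L\otimes_{\mathbb R}L$ vanishing outside $\Pi$. If $(\varphi\otimes1)\xi=0$ and $(1\otimes\psi)\xi=0$, then $\xi=0$.*

**Proof:** Suppose that $\xi\ne0$. Write $\xi=\sum_{r=1}^\rho s_r\otimes s_r'$ with both families linearly independent over $\mathbb R$. Their spans $S$ and $S'$ lie in $\ker\varphi$ and $\ker\psi$, respectively.

Choose real bases of all the spaces $\pi_i(S)$ and $\pi_j(S')$. The coordinates of the $s_r$ and the $s'_r$ form the columns of real matrices $X$ and $Y$, each of full column rank $\rho$. The block matrix $x=XY^T$ has rank $\rho$. Its $(i,j)$ block represents $\xi_{ij}$, so it is supported on $\Pi$.

Take $E_i$ and $E_j'$ from Lemma 1. The subspaces $X^T(\bigoplus E_i)$ and $Y^T(\bigoplus E'_j)$ of $\mathbb R^\rho$ are orthogonal. One of them therefore has dimension at most $\rho/2$. By symmetry, suppose it is the first, and let $W$ be its orthogonal complement.

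The space $XW$ corresponds to a subspace $S_0\subseteq S$ of dimension at least $\rho/2$. Each $\pi_i(S_0)$ is orthogonal to $E_i$. Lemma 2 now gives

$$\mu\rho\ge\sum_i\operatorname{codim}E_i\ge\sum_i\dim\pi_i(S_0)>k\rho/2\ge\mu\rho,$$

a contradiction. ∎

### C. The division ring

**Theorem 2.** *There is a division ring $D$ of characteristic zero with the following property. For every finite set $V$, every $\mu$-thin pattern $\Pi\subseteq V\times V$ and every $\Pi_0\subseteq\Pi$, some $V\times V$ matrix over $D$ of rank at most $2\lceil2\mu\rceil$ is zero on $\Pi_0$ and nonzero at every position of $\Pi\setminus\Pi_0$.*

**Proof:** First fix $V,\Pi,\Pi_0$ and $k=\lceil2\mu\rceil$. Let $\mathcal M$ be the free $L$-bimodule, with $\mathbb R$ acting centrally, on symbols $\alpha_{lj}$ and $\beta_{il}$, where $i,j\in V$ and $1\le l\le k$. Thus $\mathcal M$ is a direct sum of copies of $L\otimes_{\mathbb R}L$, one for each symbol. Put

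$$f_{ij}=\sum_{l=1}^kt_{il}\,\alpha_{lj}+\sum_{l=1}^k\beta_{il}\,t_{jl}.\tag{5}$$

Write $(s\otimes s')\cdot f=sfs'$, and suppose that

$$\sum_{(i,j)\in\Pi}\xi_{ij}\cdot f_{ij}=0,\qquad\xi_{ij}\in L\otimes_{\mathbb R}L.$$

Set $\xi_{ij}=0$ outside $\Pi$. Comparing coefficients of the $\alpha_{lj}$ gives $(\varphi\otimes1)\xi=0$. Comparing coefficients of the $\beta_{il}$ gives $(1\otimes\psi)\xi=0$. By Proposition 3, $\xi=0$.

Let $M$ be the quotient of $\mathcal M$ by the sub-bimodule generated by the $f_{ij}$ with $(i,j)\in\Pi_0$. By the previous paragraph, $f_{ij}$ remains nonzero in $M$ whenever $(i,j)\in\Pi\setminus\Pi_0$.

Now take the direct sum of these bimodules $M$ over the countably many choices of $V,\Pi,\Pi_0,k$, up to relabelling. Embed its tensor ring over $L$ in a division ring $D$. Each matrix $(f_{ij})$ then has the required zero and nonzero entries in $D$. By (5), it is the product of a $|V|\times2k$ matrix and a $2k\times|V|$ matrix over $D$. Its rank is therefore at most $2k$. ∎

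## V. THE LIMIT OF THE EXTENSION METHOD

### A. A pair of complementary matrices

Let $q$ be an odd prime, $V=\mathbb F_q^2$ and $n=q^2$. Put

$$\Delta=\{(x,x^2):x\in\mathbb F_q\},\qquad N(u)=u+(\Delta\setminus\{0\}),\qquad a=2\left\lceil\frac{2n}{\sqrt q-1}\right\rceil .$$

Note that $a=O(n^{3/4})$.

**Proposition 4.** *There are $V\times V$ matrices $A$ and $B$ over $D$, with all diagonal entries equal to $1$, such that*

1) *$A_{uv}=0$ for $v\in\bar N(u)$, and $\operatorname{rank}A\le a$;*
2) *$B_{uv}=0$ for $v\in N(u)$, and $\operatorname{rank}B\le8$.*

**Proof:** For $A$, take $\Pi=\{(u,v):v\notin N(u)\}$. Let $J$ be the all-ones matrix and $T$ the adjacency matrix of the directed graph. Then $\Theta=J-\frac n{q-1}T$ equals $1$ on $\Pi$.

The characters of $V$ form an orthogonal eigenbasis for $\Theta$. The trivial character has eigenvalue $0$. A nontrivial character has sum of absolute value at most $\sqrt q$ over $\Delta$, since this sum is either zero or a quadratic Gauss sum. Hence

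$$\|\Theta\|\le\frac{n(\sqrt q+1)}{q-1}=\frac n{\sqrt q-1}.$$

By Proposition 2, $\Pi$ is $n/(\sqrt q-1)$-thin.

For $B$, take $\Pi=\{(u,v):v-u\in\Delta\}$. A nonzero difference $(x-x',x^2-x'^2)$ determines $x-x'$ and $x+x'$, and hence $x$ and $x'$. So two distinct columns of $\Pi$ share at most one row. By Proposition 2, $\Pi$ is $2$-thin.

In both cases apply Theorem 2, with $\Pi_0$ the off-diagonal part of $\Pi$. Then rescale the rows to make the diagonal entries $1$. ∎

### B. The network

Consider $n$ independent sources indexed by $V$. A node with access to all of them transmits on two broadcast links $y$ and $z$, of capacities $a$ and $8$. Each source $u$ is demanded by two receivers. One observes $y$ and the sources in $N(u)$. The other observes $z$ and the sources in $\bar N(u)$. The resulting constraints are

$$\begin{gathered}\mathbf g(V)=\sum_u\mathbf g(u),\qquad\mathbf g(y,z|V)=0,\qquad\mathbf g(y)\le a,\qquad\mathbf g(z)\le8,\\ \mathbf g(u|y,N(u))=\mathbf g(u|z,\bar N(u))=0\quad(u\in V).\end{gathered}\tag{6}$$

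For a class $\mathcal K$ of polymatroids, let $R(\mathcal K)$ be the supremum of the sum rate $\mathbf g(V)$ over all $\mathbf g\in\mathcal K$ satisfying (6). Then $R(\overline\Upsilon^{ab})$ bounds the sum rate of abelian group codes. This includes time sharing and, by Fano's inequality, codes with vanishing error probability. Likewise, $R(\overline\Upsilon^{li})$ bounds the sum rate of linear codes. No bound given by the extension method is smaller than $R(\mathcal W_\infty)$.

**Theorem 3.** *For every odd prime $q$, the network above satisfies*

$$R(\mathcal W_\infty)\ge n,\qquad R(\overline\Upsilon^{li})\le\sqrt{8an},\qquad R(\overline\Upsilon^{ab})\le3\sqrt{8an}=O(n^{7/8}).$$

*For $q>10^5$, there is a $D$-rank function on $n+2$ elements that lies in $\mathcal W_\infty$ but not in $\overline\Upsilon^{ab}$, and hence not in $\overline\Upsilon^{li}$.*

**Proof:** In the left vector space $D^V$, let $X_u$ be the $u$-th coordinate line. Let $X_y$ and $X_z$ be the row spaces of $A$ and $B$. Row $u$ of $A$ shows that $X_u\subseteq X_y+X_{N(u)}$. Row $u$ of $B$ shows that $X_u\subseteq X_z+X_{\bar N(u)}$. The resulting $D$-rank function therefore satisfies (6) with $\mathbf g(V)=n$. By Proposition 1, it lies in $\mathcal W_\infty$.

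Conversely, (6) implies $e_u=0$, $\tau_y=\mathbf g(y)\le a$ and $\tau_z=\mathbf g(z)\le8$. With $\lambda=a/8$, inequality (2) gives $c\,\mathbf g(V)\le\sqrt{8an}$. This proves both upper bounds.

Finally, if $q>10^5$, then $a\le4n/315+2<n/72$, so $3\sqrt{8an}<n$. ∎

In other words, the method overestimates the linear and abelian sum capacities of this network by a factor $\Omega(n^{1/8})$, however many rounds are used.

### C. Further consequences

**Corollary 1.**

1) *Some matroid representable over $D$ has its rank function outside $\overline\Upsilon^{ab}$. In particular, its rank function is not a limit of scaled rank functions of subspaces over finite fields.*
2) *The ring $D\otimes_{\mathbb Q}D$ is not stably finite: it has square matrices $P,Q$ with $PQ=I\ne QP$.*

**Proof:** Fix a prime $q>10^5$.

1) Take the matroid formed by the coordinate vectors of $D^V$ together with bases of $X_y$ and $X_z$. Grouping elements preserves membership in $\overline\Upsilon^{ab}$. Grouping the two bases gives the function excluded by Theorem 3.

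2) Factor $A=A'A''$ and $B=B'B''$ with inner dimensions $a$ and $8$. Define

$$P_{u,(s,t)}=A'_{us}\otimes B'_{ut},\qquad Q_{(s,t),v}=A''_{sv}\otimes B''_{tv}.$$

Then $(PQ)_{uv}=A_{uv}\otimes B_{uv}$, so $PQ=I_n$. The inner dimension is $8a<n$. Pad $P$ and $Q$ with zeros to make them square. Then $QP$ has a zero row. ∎

The second statement shows what the extension method misses. The proof of Theorem 1 multiplies the dimensions of two spaces by forming their tensor product, and this step fails over $D$.

## VI. CONCLUSION

Adhesive, join and coding theorem extensions do not determine the linear or abelian capacity region, even in the limit. The same holds for any method that is sound for subspaces over all division rings, and the gap can be polynomial in the number of sources.

Two questions are not settled here. First, our division ring has characteristic zero. The result therefore does not exclude convergence for one fixed finite field when inequalities specific to its characteristic are added. Second, we do not know whether the rank function in Theorem 3 is a limit of general entropy functions. If it is not, then the adhesive extension also fails to converge to the closure of the full entropy region.

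## APPENDIX: PROOF OF LEMMA 1

We use a regularized form of operator scaling; see [15], [16] for related arguments. Fix $0<\varepsilon<1$. Over positive definite matrices $P_i$ and $Q_j$ of sizes $a_i$ and $b_j$, minimize

$$\sum_{i,j}\operatorname{Tr}(P_ix_{ij}Q_jx_{ij}^T)+\sum_i(\varepsilon\operatorname{Tr}P_i-\log\det P_i)+\sum_j(\varepsilon\operatorname{Tr}Q_j-\log\det Q_j),$$

where the logarithms are natural. The first sum is nonnegative. The function $\varepsilon s-\log s$ is bounded below and tends to infinity as $s\to0$ or $s\to\infty$. Hence a minimum exists.

At a minimum, differentiation in $P_i$ gives

$$\sum_jx_{ij}Q_jx_{ij}^T+\varepsilon I=P_i^{-1},$$

and there is a similar equation for $Q_j$. Put $y_{ij}=P_i^{1/2}x_{ij}Q_j^{1/2}$. The equations become

$$\sum_jy_{ij}y_{ij}^T=I-\varepsilon P_i,\qquad\sum_iy_{ij}^Ty_{ij}=I-\varepsilon Q_j.$$

So $y$ is normalized. It has the same rank and support as $x$. Since $\Pi$ is $\mu$-thin,

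$$\sum_i\operatorname{Tr}(I-\varepsilon P_i)=\sum_j\operatorname{Tr}(I-\varepsilon Q_j)=\|y\|_2^2\le\mu\rho.\tag{7}$$

Let $E_i(\varepsilon)$ be spanned by the eigenvectors of $P_i$ with eigenvalue at least $\varepsilon^{-1/2}$. Define $E'_j(\varepsilon)$ from $Q_j$ in the same way. All eigenvalues of $I-\varepsilon P_i$ are nonnegative, and each omitted eigenvector contributes more than $1-\sqrt\varepsilon$ to (7). Hence

$$\sum_i\operatorname{codim}E_i(\varepsilon)\le\frac{\mu\rho}{1-\sqrt\varepsilon},$$

and the same bound holds for the $E'_j(\varepsilon)$.

Normalization gives $\|y_{ij}\|\le1$. For unit vectors $v\in E_i(\varepsilon)$ and $v'\in E'_j(\varepsilon)$, it follows that

$$|v^Tx_{ij}v'|=\big|(P_i^{-1/2}v)^Ty_{ij}(Q_j^{-1/2}v')\big|\le\varepsilon^{1/2}.$$

Let $\varepsilon\to0$ along a sequence on which all these subspaces have constant dimensions and converge in their Grassmannians. The limit subspaces have the required properties. ∎
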